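# ON THE OPTIMAL LOCAL ORDER OF ITERATIVE METHODS FOR NONLINEAR SYSTEMS UNDER HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $N\ge1$ and $s>1$, we determine the largest R-order of convergence per evaluation that an iterative method can guarantee at simple zeros of $N\times N$ systems of Hölder class $C^s$. An evaluation is one value of the whole map, or one directional derivative at a point where the value is already known. Memory and arithmetic are unrestricted. If $s=m+\theta$ with $m$ an integer and $0<\theta\le1$, the optimal order is the root $\rho>1$ of
$$\sum_{k=0}^{m-1}\rho^{-\binom{N+k}{N}}+\theta\,\rho^{-\binom{N+m}{N}}=1.$$
For a $p$-Hölder first derivative this reads $\rho^{N+1}=\rho^N+p$. A derivative-free inverse interpolation method attains this order. The matching bound holds for randomized methods too, and it holds almost surely for Gaussian random systems. For infinitely differentiable or analytic systems, the supremum of the orders is the root of the corresponding infinite series. It equals $2$ for $N=1$ and $1.5498\ldots$ for $N=2$.

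**Key Words and Phrases:** Local convergence, iterative methods with memory, Hölder continuity condition, optimal order, efficiency index.

**2020 Mathematics Subject Classification:** 65H10, 65Y20, 41A05, 60G15.

## 1. Introduction

We consider the approximation of a simple zero $x^*$ of the system
$$F(x)=0,\tag{1.1}$$
where $F$ maps a ball of $\mathbb R^N$ into $\mathbb R^N$. Simple means that $F'(x^*)$ is invertible. Discretized integral equations and boundary value problems have this form, and their nonlinearities often have limited smoothness.

Newton's method has order two and uses one value of $F$ and one Jacobian per step. Many schemes obtain a higher order from further evaluations. For example, Cordero et al. [6] gave a fifth-order scheme and the sixth-order scheme
$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-F'(x_n)^{-1}[2I-F'(y_n)F'(x_n)^{-1}]F(y_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n).\end{aligned}\tag{1.2}$$
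These orders were derived from Taylor expansions of high degree. Sharma and Parhi [13] proved that both schemes converge locally, even in Banach spaces, when $F'$ is only Hölder continuous. Their work leads to a question about all schemes at once: given the Hölder smoothness of $F$, how fast can a method converge for the evaluations it spends? We answer it in every finite dimension.

Put $\Omega=B(0,1)$ and $D=\bar B(0,2)$. For $s>1$, let $C^s$ be the class of maps on $D$ whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. Thus $s=2$ means a Lipschitz derivative.

A *method* receives a starting point $x_0\in\Omega$ and makes queries one at a time. A query is either

- a value $F(x)$ with $x\in\Omega$, or
- a directional derivative $F'(x)u$ at a point whose value was queried earlier.

A Jacobian therefore counts as $N$ queries, as in the usual efficiency index. After $n$ queries the method returns an approximation $y_n$. Queries and approximations are arbitrary Borel functions of $x_0$ and the earlier answers. For a randomized method they may also depend on an independent random seed.

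A method has *order* $\mu>1$ on a class if, for every $F$ in the class, every simple zero $x^*\in\Omega$ and every $x_0$ close enough to $x^*$,
$$|y_n-x^*|=O(\exp(-c\mu^n))\quad\text{for some }c>0.\tag{1.3}$$
For a randomized method we ask only that (1.3) hold with positive probability.

Write $s=m+\theta$ with $m$ an integer and $0<\theta\le1$. Let $d_k=\binom{N+k}{N}$, and let $\rho=\rho(N,s)>1$ solve
$$\sum_{k=0}^{m-1}\rho^{-d_k}+\theta\rho^{-d_m}=1.\tag{1.4}$$
Our main result, Theorem 2.3, is that **the largest order on $C^s$ is exactly $\rho(N,s)$.**

The following method attains it. Put $d=d_m$, $h=|F(x_0)|^{1/(2+\rho^d)}$ and $h_n=h^{1+\rho^n}$. Set $y_n=x_0$ for $n\le d$, and
$$x_n=y_n+h_nu_n\quad(n\ge1),\qquad y_{n+1}=P_n(0)\quad(n\ge d).\tag{1.5}$$
Here $P_n$ is the polynomial map of degree at most $m$ with $P_n(F(x_i))=x_i$ for $n-d<i\le n$. The unit vectors $u_n$ are fixed in Section 2.1.

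The closest earlier result is that of Brent, Winograd and Wolfe [2]. For smooth scalar equations, they showed that order $2$ per function value cannot be exceeded, whatever memory is used. For systems, the sequential secant method of Wolfe [16] has the order given by $\rho^{N+1}=\rho^N+1$ while its points remain in general position; see [12, Chapter 11]. Woźniakowski [17] and Jankowska [8] studied how the benefit of memory depends on the position of the points. Inverse interpolation and the safeguarding of general position, both used in (1.5), are classical ideas. Theorem 2.3 shows that the secant order is optimal among all the methods above when $F'$ is Lipschitz, and gives the exact optimum for lower and higher smoothness.

For methods without memory, the conjecture of Kung and Traub [10] was recently proved by Colbrook [5]. The Cordero–Torregrosa conjecture for systems is treated by Castro Marín [4]. These works use Wronskians, and our determinants of derivatives play a related role. In the average case, Novak, Ritter and Woźniakowski [11] showed that scalar zero finding costs $\Theta(\log\log(1/\varepsilon))$ evaluations under suitable integrated Wiener measures. We also obtain our bound from a Gaussian measure. We know of no earlier determination of the optimal order with unrestricted memory for general $N$ and $s$.

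Section 2 analyses the method (1.5) and then an arbitrary method. Section 3 lists numerical values and compares them with classical schemes. Section 4 contains the conclusions.

## 2. Local convergence analysis

We write $|E|$ for the Lebesgue measure of a set and give tensors their Euclidean norm. Positive constants $c,C$ may change from line to line. We put $d_{-1}=0$.

We use the Remez inequality of Brudnyi and Ganzburg [3]. If $P$ is a polynomial of degree at most $l$, $B=B(z,\delta)$, and $E\subset B$ satisfies $|E|\ge\gamma|B|$, then $\sup_B|P|\le(4N/\gamma)^l\sup_E|P|$. Scaling and the equivalence of norms on polynomials give
$$\delta^j|D^jP(z)|\le C(N,l)\,\gamma^{-l}\sup_E|P|\qquad(j\ge0).\tag{2.1}$$

### 2.1. Local convergence analysis of method (1.5)

Choose a sequence of unit vectors $u_n$ of period $d$ with the following property. For $1\le k\le m$, no nonzero homogeneous polynomial of degree $k$ vanishes at $d_k-d_{k-1}$ consecutive terms. This requires finitely many nonzero polynomials in $u_1,\dots,u_d$ not to vanish, so almost every choice works.

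**Lemma 2.1.** *There are $\eta\in(0,1)$ and $C$ with the following property. Let $n\ge d$ and $\zeta_j=r_jv_j$ for $1\le j\le d$, where $|v_j-u_{n+1-j}|\le2\eta$ and $0<r_j\le\eta r_{j+1}$ for $j<d$. Then interpolation of degree at most $m$ at the $\zeta_j$ is uniquely solvable, and the Lagrange polynomials satisfy*
$$|\ell_i(0)|\,r_i^s\le C\,r_{d_0}r_{d_1}\cdots r_{d_{m-1}}r_{d_m}^{\theta}\qquad(1\le i\le d).$$

*Proof.* Order the monomials by degree. The $j$th has degree $\nu_j=k$ when $d_{k-1}<j\le d_k$. Put $W=\prod_jr_j^{\nu_j}$ and expand $V=\det(\zeta_j^\alpha)$ over permutations.

The terms that assign degree $\nu_j$ to every $\zeta_j$ add up to $W$ times a product of determinants of homogeneous monomials at the $v_j$. For small $\eta$ this product is bounded away from zero, by the choice and periodicity of the $u_n$. Every other term assigns a larger degree to some smaller radius. Exchanging those two degrees increases the product of the radii by a factor of at least $1/\eta$, so the term is $O(\eta W)$. Hence $|V|\ge cW$ for small $\eta$.

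By Cramer's rule, $V\ell_i(0)$ is the determinant with $\zeta_i$ replaced by $0$. Its nonzero terms assign the constant monomial to that node. The largest product of radii then gives degree $\nu_{j+1}$ to $\zeta_j$ for $j<i$, and degree $\nu_j$ for $j>i$. With $k=\nu_i$ we obtain
$$|\ell_i(0)|\le Cr_i^{-k}\prod_{l<k}r_{d_l}.$$
The claim follows because $s-k=(m-k)+\theta$ and $r_i\le r_{d_l}$ for $l\ge k$. □

**Theorem 2.1.** *Let $F\in C^s$ have a simple zero $x^*\in\Omega$. If $x_0\ne x^*$ is close enough to $x^*$, then $h<1$, the method (1.5) is well defined, and*
$$|y_n-x^*|\le h^{1+\rho^n}\qquad(n\ge1).$$
*The approximation $y_n$ uses at most $n$ values of $F$ and no derivatives.*

*Proof.* We prove $|y_n-x^*|\le\eta h_n$ by induction, for small $h$. For $n\le d$ it follows from $|x_0-x^*|\le C|F(x_0)|=Chh_d$.

Suppose it holds up to some $n\ge d$. For $1\le i\le n$ we have $|x_i-x^*-h_iu_i|\le\eta h_i$, and hence
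$$|F'(x^*)^{-1}F(x_i)-h_iu_i|\le2\eta h_i.$$
Also $h_{i+1}/h_i\le h^{\rho-1}\le\eta$. So Lemma 2.1 applies to $\zeta_j=F'(x^*)^{-1}F(x_{n+1-j})$ and $r_j=h_{n+1-j}$. An invertible linear change of the nodes affects neither solvability nor $P_n(0)$.

The local inverse of $F'(x^*)^{-1}F$ is of class $C^s$. It differs from its Taylor polynomial of degree $m$ at $0$ by $O(|\zeta|^s)$, and interpolation reproduces that polynomial. By (1.4),
$$|y_{n+1}-x^*|\le C\,h_{n+1-d_m}^{\theta}\prod_{k<m}h_{n+1-d_k}=Ch^{s+\rho^{n+1}}=Ch^{s-1}h_{n+1}\le\eta h_{n+1}.\qquad\square$$

### 2.2. Local convergence analysis of an arbitrary method

We apply the method to a random map. To cover analytic maps as well, we now allow $s=m+\theta$ with an integer $m\ge1$ and $0<\theta\le2$. We still define $\rho$ by (1.4).

Let $\mathcal H$ be a Hilbert space of real functions on $D$, with norm $\|\cdot\|$, that satisfies the following conditions.

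**(A1)** $\mathcal H$ contains $1$ and embeds continuously in $C^s$. Multiplication by each coordinate is bounded on $\mathcal H$.

**(A2)** For distinct $z,x\in\Omega$ and $r=|x-z|$, there is a smooth $\chi$ with $\chi(x)=1$ and $D^j\chi(z)=0$ for $0\le j\le m$, such that
$$\|\chi g\|\le Cr^{-s}\big(r\|g\|+|g(z)|\big)\qquad(g\in\mathcal H).$$

**(A3)** $\mathcal H$ is the Cameron–Martin space of a centered Gaussian measure on $C^1(D)$.

**Lemma 2.2.** *These conditions hold in the following two cases.*

(a) *$0<\theta<1$, and $\mathcal H$ consists of the restrictions to $D$ of the Sobolev space $H^{s+N/2}(\mathbb R^N)$. The Gaussian function is almost surely in $C^{t}$ for every $1<t<s$.*

(b) *$\theta=2$, $m$ is arbitrary, and $\mathcal H$ has the orthonormal basis $\{(y/4)^\alpha\}$. The Gaussian function is almost surely analytic near $D$.*

*Proof.* (a) Condition (A1) follows from the Sobolev embedding. The measure in (A3) is the law of the Matérn field, whose spectral density is a multiple of $(1+|\zeta|^2)^{-s-N/2}$. Its Cameron–Martin space and its regularity are standard [15].

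For (A2), extend $g$ to $\mathbb R^N$ with the same norm. Take $\chi(y)=\chi_0((y-x)/r)$, where $\chi_0$ is smooth, supported in $B(0,1/2)$, and $\chi_0(0)=1$. Put $\nu=s+N/2$ and $J=(1-\Delta)^{1/2}$. The Kato–Ponce inequality [9] states that
$$\|J^\nu(g\chi)-gJ^\nu\chi\|_2\le C\big(\|\nabla g\|_\infty\|J^{\nu-1}\chi\|_2+\|J^\nu g\|_2\|\chi\|_\infty\big).$$
By Plancherel's theorem, $\|J^\nu\chi\|_2\le Cr^{-s}$, while $\|J^{\nu-1}\chi\|_2$ and $\||y-x|J^\nu\chi\|_2$ are at most $Cr^{1-s}$. Since $|g(y)|\le|g(z)|+C\|g\|(r+|y-x|)$, condition (A2) follows.

(b) Condition (A1) is clear. The Gaussian power series converges almost surely in the polydisc of radius $4$, which gives (A3). For (A2) take $\chi(y)=\big(r^{-2}(y-z)\cdot(x-z)\big)^{m+1}$. Then $\|\chi g\|\le Cr^{-m-1}\|g\|=Cr^{1-s}\|g\|$. □

Fix $F_0\in C^1(D;\mathbb R^N)$. Let $F=F_0+G$, where the components of $G$ are independent and have the law in (A3). Fix a deterministic method and its starting point. Constants below may depend on $N,m,\theta,\mathcal H$ and $F_0$, but not on the method or the step.

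Each query applies one linear functional to every component of $F$. Let $I_n\subset\mathcal H$ be the common kernel of the first $n$ functionals. Let $I_n^k(w)$ consist of those $g\in I_n$ whose derivatives of order less than $k$ vanish at $w$. At step $n$, denote the next functional by $\Lambda$ and the point at which it acts by $x$. Define
$$\sigma_n(w)=\sup\{|g(w)|:g\in I_n,\ \|g\|\le1\},\qquad\lambda_k(w)=\big\|\Lambda|_{I_n^k(w)}\big\|\quad(0\le k\le m+1).$$
The number $\lambda_0$ does not depend on $w$. By (A1), the $\sigma_n$ are uniformly bounded and uniformly Lipschitz, and $\sigma_0\ge c$.

Derivatives are queried only where values were queried before. So if $g\in I_n$, and $\chi$ is a polynomial or a function from (A2), then
$$\chi g\in I_n,\qquad\Lambda(\chi g)=\chi(x)\Lambda g.\tag{2.2}$$

For a large parameter $A$, put
$$a_n=A(2-\rho^{-n/2})\rho^n,\qquad\gamma_n=a_n^{-N-2}.$$
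Then
$$a_{n-j}\le\rho^{-j}\big(a_n-cA\rho^{n/2}\big)\qquad(1\le j\le n).\tag{2.3}$$

Let $\sigma_n(z)>0$ and $B_z=B(z,\gamma_n\sigma_n(z))$. We call $z$ *typical at step $n$* if
$$|\{w\in B_z:\varphi(w)\le\varphi(z)\}|\ge\gamma_n|B_z|\tag{2.4}$$
for each of the functions
$$\varphi=|\cdot-x|,\quad|\cdot-y_n|,\quad\sigma_{n+1},\quad\lambda_1,\dots,\lambda_m.$$
All these functions are determined by the first $n$ answers.

**Lemma 2.3.** *For large $A$, the probability that $F$ has a zero $z\in\Omega$ which satisfies $\sigma_n(z)\ge\exp(-a_n)$ and is not typical at step $n$ is at most $C/a_n$.*

*Proof.* Drop the index $n$ from $a_n,\gamma_n,\sigma_n$. Given the first $n$ answers, $F$ is Gaussian with some mean $M$, and $F(y)$ has covariance $\sigma(y)^2$ times the identity. This follows by conditioning on one query at a time; see [14, Chapter 6]. The conditional density of $F(y)$ at $0$ is
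$$\kappa(y)=(2\pi)^{-N/2}\sigma(y)^{-N}\exp\big(-|M(y)|^2/(2\sigma(y)^2)\big).$$
Set $\kappa=0$ where $\sigma=0$. By Fatou's lemma, $\mathbb E\kappa(y)$ is at most the unconditional density of $F(y)$ at $0$. Hence
$$\mathbb E\int_D\kappa\le C.\tag{2.5}$$

Fix an $\exp(-a)$-net of $\Omega$ with at most $C\exp(Na)$ points. We have $\mathbb E\operatorname{Lip}M\le\mathbb E\operatorname{Lip}F<\infty$. By Markov's inequality and the Gaussian tail bound, the following hold outside an event of probability $C/a$: both $F$ and $M$ are $a$-Lipschitz, and $|F-M|\le a\sigma$ on the net. Every zero with $\sigma(z)\ge\exp(-a)$ then satisfies $|M(z)|\le C_1a\sigma(z)$.

Fix one function $\varphi$, and condition on answers for which $\operatorname{Lip}M\le a$. Let $S$ be the set of $z\in\Omega$ that violate (2.4) and satisfy $\sigma(z)\ge\exp(-a)$ and $|M(z)|\le C_1a\sigma(z)$. For $z_0\in S$ put $B'=B(z_0,\gamma\sigma(z_0)/3)$. If $z\in B'$, then $B'\subset B_z$ and $|B_z|\le C|B'|$. The sublevel sets of $\varphi$ are nested, so
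$$|S\cap B'|\le\sup_{z\in S\cap B'}|\{w\in B':\varphi(w)\le\varphi(z)\}|\le C\gamma|B'|.$$

On $B'$ the quantity $|M|^2/\sigma^2$ varies by $O(a^2\gamma)=O(1)$. Thus $\kappa$ varies there by a bounded factor. By Vitali's covering lemma, $S$ is covered by such balls whose concentric fifths are disjoint. Therefore
$$\int_S\kappa\le C\gamma\int_D\kappa.\tag{2.6}$$

Let $U\subset\Omega$ be an open set that contains $S$ and on which $\sigma$ is bounded away from zero. If $F$ is $a$-Lipschitz and has a zero in $U$, then
$$|\{y\in U:|F(y)|<t\}|\ge a^{-N}|B(0,t)|$$
for small $t$. Divide by $|B(0,t)|$ and let $t\to0$. Fatou's lemma and dominated convergence bound the conditional probability of this event by $a^N\int_U\kappa$.

By outer regularity, the conditional probability that $F$ is $a$-Lipschitz and has a zero in $S$ is at most $a^N\int_S\kappa$. By (2.5) and (2.6), its expectation is at most $Ca^N\gamma\le C/a$. Summing over the finitely many $\varphi$ proves the lemma. □

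The next two lemmas are deterministic. Call $z\in\Omega$ *regular up to $n$* if, for $0\le i\le n$, it is typical at step $i$ and $\sigma_i(z)\ge\exp(-a_i)$. Fix such a point and put
$$r=|x-z|,\qquad\varepsilon_i=\sigma_i(z),\qquad\lambda_k=\lambda_k(z).$$
Let $e_i\in I_i$ be the unit vector with $e_i(z)=\varepsilon_i$. For $i<0$ put $I_i=I_0$, $e_i=e_0$ and $\varepsilon_i=\varepsilon_0$. We write $X\lesssim Y$ for $X\le Ca_n^CY$, with $C$ independent of $A$.

**Lemma 2.4.** *If $z$ is regular up to $n$, then*

(i) $r\gtrsim\varepsilon_n$ *and* $|y_n-z|\gtrsim\varepsilon_n$;

(ii) $\lambda_{k+1}\gtrsim r\lambda_k$ *for* $0\le k\le m$, *and* $\lambda_{m+1}\gtrsim r^{s-1}\lambda_0$;

(iii) *if $m\ge2$, then $\varepsilon_{i-1}^2\lesssim\varepsilon_i$ and $|\nabla e_i(z)|\lesssim\varepsilon_i/\varepsilon_{i-1}$ for all $i\le n$.*

*Proof.* (i) For the two distance functions, the set in (2.4) lies in a ball of radius $\varphi(z)$. Compare volumes.

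(ii) For the first estimate, multiply elements of $I_n^k(z)$ by $(y-z)\cdot(x-z)/r$ and use (2.2). For the second, take a unit $g\in I_n$ with $\Lambda g=\lambda_0$, and take $\chi$ from (A2). Then $\chi g\in I_n^{m+1}(z)$ and $\Lambda(\chi g)=\lambda_0$. Since $|g(z)|\le\varepsilon_n\lesssim r$, we have $\|\chi g\|\lesssim r^{1-s}$.

(iii) For $i\le0$ this follows from $\varepsilon_0\ge c$. Let $i\ge1$, and let $x'$ be the point of the $i$th query. By (2.2), the function $e_{i-1}(y)\,(y-x')\cdot(z-x')/|z-x'|$ belongs to $I_i$. Its norm is bounded, so (i) at step $i-1$ gives $\varepsilon_i\gtrsim\varepsilon_{i-1}^2$.

Now use (2.4) at step $i-1$ with $\varphi=\sigma_i$. On the resulting set, $|e_i|\le\varepsilon_i$. The affine Taylor polynomial of $e_i$ at $z$ is therefore bounded there by $\varepsilon_i+C\varepsilon_{i-1}^2\lesssim\varepsilon_i$. Apply (2.1). □

The next estimate is the main step. It limits what one query can reveal about the derivatives at the zero, even if the query is placed in special position relative to earlier ones.

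**Lemma 2.5.** *Let $z$ be regular up to $n$, and put $\xi=\exp(-a_n)$ and*
$$\tau_k=\sup\{|D^kq(z)|:q\in I_n^k(z),\ \|q\|\le1\}.$$
*Then, for large $A$,*
$$\lambda_k\gtrsim\lambda_0\,\tau_k\,\xi^{k-1}\qquad(1\le k\le m).\tag{2.7}$$

*Proof.* We may assume $\lambda_0>0$. Translate so that $z=0$. Write $\varepsilon=\varepsilon_n$, $e=e_n$, $\beta_k=\lambda_k/\lambda_0$ and $\omega=1/\rho$. Note that $\tau_k\le C$. Lemma 2.4 and (2.3) give
$$r\gtrsim\varepsilon\ge\xi,\qquad\beta_k\gtrsim r^{k-1}\beta_1\gtrsim r^k,\qquad\beta_k\ge\beta_{m+1}\gtrsim r^{s-1},\qquad\varepsilon_{n-j}\gtrsim\xi^{\omega^j}\quad(j\ge0).\tag{2.8}$$

The vector $e$ is the unit normal to $I_n^1(0)$ in $I_n$, so $\lambda_0^2=|\Lambda e|^2+\lambda_1^2$. If $|\Lambda e|<\lambda_0/2$, then $\beta_1\ge1/2$, and (2.7) follows from (2.8). Assume from now on that $|\Lambda e|\ge\lambda_0/2$.

*Step 1: a differential estimate.* Let $q\in I_n^k(0)$ with $\|q\|\le1$. Let $\tilde q$ and $\tilde e$ be the Taylor polynomials of $q$ and $e$ at $0$ of degree $\lceil s\rceil-1$. Put $\phi=\tilde q/\tilde e$. Denote by $T_w$ the Taylor polynomial of degree $k-1$ at $w$, and define
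$$\psi(w)=\frac{\Lambda q}{\Lambda e}-(T_w\phi)(x).$$
We claim that
$$\varepsilon^j|D^j\psi(0)|\lesssim\beta_k\qquad(0\le j\le k).\tag{2.9}$$

On $B=B(0,\gamma_n\varepsilon)$, both $e$ and $\tilde e$ lie between $\varepsilon/2$ and $2\varepsilon$. There, for $j<k$,
$$|D^jq|\le C\varepsilon^{k-j},\qquad|D^j(1/e)|\le C\varepsilon^{-1-j},$$
and the same bounds hold for $\tilde q$ and $\tilde e$. Hence $T_w(q/e)$ has bounded coefficients for $w\in B$. The function $q-e\,T_w(q/e)$ lies in $I_n^k(w)$ and has bounded norm. Applying $\Lambda$ and (2.2) gives
$$\Big|\frac{\Lambda q}{\Lambda e}-T_w(q/e)(x)\Big|\le C\frac{\lambda_k(w)}{\lambda_0}.$$

The $j$th derivatives of $q-\tilde q$ and $e-\tilde e$ are $O(\varepsilon^{s-j})$ on $B$. So those of $q/e-\phi$ are $O(\varepsilon^{s-1-j})$ for $j<k$. By (2.8),
$$|T_w(q/e-\phi)(x)|\le C(r+\varepsilon)^{s-1}\lesssim\beta_k.$$
Thus $|\psi|\lesssim\beta_k$ on the set in (2.4) for $\varphi=\lambda_k$. The function $(\tilde e/\varepsilon)^k\psi$ is a polynomial of bounded degree, so (2.1) applies to it. The $j$th derivatives of $(\varepsilon/\tilde e)^k$ at $0$ are $O(\varepsilon^{-j})$. The product rule now proves (2.9).

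Differentiating a Taylor polynomial with respect to its center gives
$$D\psi(w)u=-\frac1{(k-1)!}D^k\phi(w)[(x-w)^{k-1},u].\tag{2.10}$$
Since $D^k\phi(0)=D^kq(0)/\varepsilon$, the case $j=1$ of (2.9) yields
$$\big|D^kq(0)[x^{k-1},\cdot\,]\big|\lesssim\beta_k\|q\|\qquad(q\in I_n^k(0)).\tag{2.11}$$
This proves (2.7) when $k=1$, and for every $k$ when $N=1$.

*Step 2: preparations for $N\ge2$ and $k\ge2$.* Write $X\ll Y$ if $a_n^{C'}X\le Y$, where $C'$ is fixed and large compared with all constants obtained so far. If $X\ll Y$ fails, then $X\gtrsim Y$. When $r\gtrsim\tau_k$, (2.7) follows from $\beta_k\gtrsim r^k$. So we assume
$$r\ll\tau_k.\tag{2.12}$$
From now on, choose $q$ in Step 1 with $|D^kq(0)|=\tau_k$.

Put $\hat e=e_{n-N+1}$ and $\hat\varepsilon=\varepsilon_{n-N+1}$. For a linear form $L$, the requirement $L\hat e\in I_n$ imposes at most $N-1$ linear conditions. Fix a solution with $|\nabla L|=1$. Then $\tau_1\ge c\hat\varepsilon$, so the case $k=1$ gives
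$$\beta_1\gtrsim\xi^{\omega^{N-1}}.\tag{2.13}$$

We also need two numerical facts:
$$2\omega^N\le1,\qquad\text{and}\qquad\omega^{N-1}+2\omega\le2\ \text{ if }m\ge3.\tag{2.14}$$
As $m\ge2$, equation (1.4) gives $\omega^{N+1}\le1-\omega$. The first fact is clear if $\omega\le2/3$, and otherwise follows from $\omega^N\le(1-\omega)/\omega$.

For the second, if $N=2$ then $\omega+\omega^3+\omega^6\le1$, so $\omega<2/3$. If $N\ge3$ and $\omega^2\le1/2$, then $\omega^{N-1}+2\omega\le1/2+\sqrt2<2$. If $\omega^2>1/2$, then $\omega^{N-1}\le(1-\omega)/\omega^2\le2(1-\omega)$.

*Step 3: the case $k\ge3$.* If $r\gtrsim\varepsilon_{n-1}$, then (2.8), (2.13) and (2.14) give
$$\beta_k\gtrsim\beta_1r^2\xi^{k-3}\gtrsim\xi^{\omega^{N-1}+2\omega+k-3}\ge\xi^{k-1},$$
which suffices.

Otherwise $r\ll\varepsilon_{n-1}$. Consider the complex ball of radius $R=a_nr$ about $0$. On this ball, Lemma 2.4(iii) and (2.12) give
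$$|\tilde e-\varepsilon|\le C(R|\nabla e(0)|+R^2)\le\varepsilon/2,\qquad|\tilde q|\le C\tau_kR^k.$$
By Cauchy's estimates, $r^i|D^{k+i}\phi(0)|\le C\tau_k/(a_n\varepsilon)$ for $1\le i<k$. Differentiate (2.10) $k-1$ times in a unit direction $u$. We get
$$D^k\psi(0)[u^k]=(-1)^k\varepsilon^{-1}D^kq(0)[u^k]+O\big(\tau_k/(a_n\varepsilon)\big).$$
For large $A$ it follows that $|D^k\psi(0)|\ge c\tau_k/\varepsilon$. Now (2.9) gives $\beta_k\gtrsim\tau_k\varepsilon^{k-1}$.

*Step 4: the case $k=2$.* Since $\beta_2\gtrsim r^2$, we may assume $r^2\ll\xi$. Put $v=\nabla e(0)$ and $Q=D^2q(0)$. By (2.10),
$$D^2\psi(0)=D^2\phi(0)-D^3\phi(0)[x,\cdot,\cdot].$$
Differentiating $\tilde q=\tilde e\phi$ three times at $0$, we find for unit $u$
$$\varepsilon^2D^2\psi(0)[u,u]=(\varepsilon+v\cdot x)Q[u,u]+2(v\cdot u)Q[x,u]-\varepsilon D^3\tilde q(0)[x,u,u].$$
By (2.9) and (2.11), the left side and the middle term on the right are $\lesssim\beta_2$ in absolute value. The last term is $O(\varepsilon r)$. If $|\varepsilon+v\cdot x|\ge\varepsilon/2$, then (2.12) gives $\beta_2\gtrsim\varepsilon\tau_2$, as required.

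It remains to treat $|\varepsilon+v\cdot x|<\varepsilon/2$. In this case $|v\cdot x|\ge\varepsilon/2$ and $|e(x)|\le\varepsilon/2+Cr^2\le\varepsilon$. Define
$$f=e-(\varepsilon/\hat\varepsilon)\hat e,\qquad g=Lf.$$
Then $f(0)=0$ and $\|f\|\le2$. By the choice of $L$, we have $g\in I_n^2(0)$ and $\|g\|\le C$.

By Lemma 2.4(iii), (2.8) and (2.14),
$$\frac{|\nabla\hat e(0)\cdot x|}{\hat\varepsilon}\lesssim\frac r{\varepsilon_{n-N}}\lesssim\frac r{\xi^{1/2}}.$$
As $r^2\ll\xi\le\varepsilon$, it follows that $|\nabla f(0)\cdot x|\ge\varepsilon/3$ and $|f(x)|\ge\varepsilon/4$.

If $\Lambda$ is a value query, then $\lambda_0\le2|e(x)|\le2\varepsilon$, and so $|g(x)|\le C\lambda_2\le C\varepsilon\beta_2$. If it is a derivative query, then $g(x)=0$. In both cases $|L(x)|\le C\beta_2$. Finally, (2.11) applied to $g$ gives
$$\big|(\nabla f(0)\cdot x)\nabla L+L(x)\nabla f(0)\big|\lesssim\beta_2.$$
Hence $\varepsilon\lesssim\beta_2$, which proves (2.7) in the last case. □

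**Theorem 2.2.** *Assume (A1)–(A3), and let $F=F_0+G$ be as above. There is a constant $C$ such that, for every deterministic or randomized method, every fixed starting point and every $A>0$,*
$$\mathbb P\Big(|y_n-z|\ge\exp(-A\rho^n)\ \text{ for all }n\ge0\text{ and all zeros }z\in\Omega\text{ of }F\Big)\ge1-\frac CA.$$

*Proof.* By conditioning on the seed, we may take the method to be deterministic. We may also take $A$ large. Outside an event of probability $\sum_nC/a_n\le C/A$, the exceptional event of Lemma 2.3 occurs at no step. We work outside that event and fix a zero $z\in\Omega$.

For $0\le k\le m$, consider the map $g\mapsto D^kg(z)$ from $I_n^k(z)$ to the symmetric $k$-tensors. List its singular values in decreasing order as $t_j^{(n)}$, $d_{k-1}<j\le d_k$. For $k\ge1$ the first of them is $\tau_k$. Put
$$\Pi_j^{(n)}=\prod_{i\le\min(j,d_m)}t_i^{(n)}.$$
Then $\Pi_1^{(n)}=\varepsilon_n$. Also $\Pi_j^{(0)}\ge c$, because $\mathcal H$ contains the polynomials.

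Define $b_j=k-1$ for $d_{k-1}\le j<d_k$ and $1\le k\le m$, and $b_j=s-1$ for $j\ge d_m$. We claim that if $z$ is regular up to $n$, then
$$\Pi_j^{(n+1)}\gtrsim\exp(-b_ja_n)\,\Pi_{j+1}^{(n)}\qquad(j\ge1).\tag{2.15}$$

If $\lambda_0=0$, then $I_{n+1}=I_n$, and (2.15) holds because the singular values are bounded. Otherwise all $\lambda_k$ are positive, by Lemma 2.4. On $I_n^k(z)$, compute the Gram determinant of $\Lambda$ together with the coordinates of $D^kg(z)$. Taking $\Lambda$ first, and then taking it last, gives
$$\lambda_k\prod_{d_{k-1}<j\le d_k}t_j^{(n+1)}=\lambda_{k+1}\prod_{d_{k-1}<j\le d_k}t_j^{(n)}.$$
Multiplying these identities, we obtain
$$\Pi_{d_{k-1}}^{(n+1)}=\frac{\lambda_k}{\lambda_0}\,\Pi_{d_{k-1}}^{(n)}\qquad(1\le k\le m+1).$$
For $j\ge d_m$, (2.15) now follows from Lemma 2.4.

Restriction to a hyperplane interlaces singular values, so $t_i^{(n+1)}\ge t_{i+1}^{(n)}$ for $d_{k-1}<i<d_k$. Thus, for $d_{k-1}\le j<d_k$,
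$$\Pi_j^{(n+1)}\ge\frac{\lambda_k}{\lambda_0\tau_k}\,\Pi_{j+1}^{(n)}.$$
Lemma 2.5 completes the proof of (2.15).

By (1.4),
$$\sum_{j\ge1}b_j\rho^{-j}=\frac{\sum_{k=1}^{m-1}\rho^{-d_k}+\theta\rho^{-d_m}}{1-\rho^{-1}}=1.\tag{2.16}$$

We show by induction that $z$ is regular up to every $n$. Since $\varepsilon_0\ge c\ge\exp(-A)$, this holds for $n=0$. Suppose it holds for $n-1$. Iterating (2.15), and using (2.3) and (2.16), gives
$$\log\frac1{\varepsilon_n}\le\sum_{j=1}^nb_ja_{n-j}+Cn\log a_n\le a_n-cA\rho^{n/2}+Cn\log(2A\rho^n)\le a_n.$$
The last inequality holds for all $n\ge1$ once $A$ is large. As the exceptional event of Lemma 2.3 does not occur, $z$ is typical at step $n$. This completes the induction.

Lemma 2.4(i) now gives $|y_n-z|\ge\exp(-2a_n)\ge\exp(-4A\rho^n)$ for all $n$. Replace $A$ by $A/4$. □

Let $\rho(N,\infty)>1$ be the root of $\sum_{k\ge0}\rho^{-d_k}=1$. Recall from [7] that a Borel subset of a Banach space is *shy* if some tight probability measure vanishes on all its translates. This extends the notion of a Lebesgue null set, and countable unions of shy sets are shy.

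**Theorem 2.3.** *Let $N\ge1$ and $1<s<\infty$, and consider the methods defined in Section 1.*

(a) *The largest order of a deterministic or randomized method on $C^s$ is $\rho(N,s)$. The method (1.5) attains it.*

(b) *Fix a deterministic method and a starting point. The maps $F\in C^s$ for which (1.3) holds with some zero $x^*\in\Omega$ and some $\mu>\rho(N,s)$ form a shy set.*

(c) *On the infinitely differentiable maps, and on the real-analytic maps, the supremum of the orders of all methods is $\rho(N,\infty)$.*

*Proof.* (a) Attainment is Theorem 2.1. Let $\mu>\rho(N,s)$. The root of (1.4) is continuous in $s$, so there is a noninteger $s'>s$ with $\rho(N,s')<\mu$. Take $G$ from Lemma 2.2(a) with smoothness $s'$. Then $G\in C^s$ almost surely. By Theorem 2.2, for any $F_0\in C^s$ and any fixed starting point, (1.3) has probability zero for $F=F_0+G$.

Take $F_0(x)=Kx$ with $K$ large. By the contraction principle, $F$ has a simple zero in $\Omega$ with positive probability. By Fubini's theorem, there is such an $F$ for which (1.3) fails almost surely from every rational starting point. So the method does not have order $\mu$.

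(b) For fixed $\mu$ the set in question is Borel. We have just shown that the law of $G$ vanishes on all its translates. This law is tight on $C^s$, because $C^t$ embeds compactly in $C^s$ for $s<t<s'$. Take the union over rational $\mu>\rho(N,s)$.

(c) The series $\sum_k\omega^{d_k}$ converges locally uniformly on $[0,1)$ and is strictly increasing. Hence the root of (1.4) tends to $\rho(N,\infty)$ as $m\to\infty$, both for $\theta=1$ and for $\theta=2$. Theorem 2.1 therefore gives every order below $\rho(N,\infty)$. The argument for (a), with Lemma 2.2(b) and large $m$, excludes every larger order. □

## 3. Numerical examples

Table 1 lists the optimal orders, rounded to three decimals.

**Table 1.** The optimal order $\rho(N,s)$ per evaluation

| $N$ | $s=5/4$ | $s=3/2$ | $s=2$ | $s=3$ | $s=\infty$ |
|---|---|---|---|---|---|
| 1 | 1.207 | 1.366 | 1.618 | 1.839 | 2 |
| 2 | 1.180 | 1.297 | 1.466 | 1.538 | 1.550 |
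| 3 | 1.160 | 1.254 | 1.380 | 1.406 | 1.407 |

**Example 3.1.** Apply an $N$-point quadrature rule to the Hammerstein equations of [13], with the power extended as an odd function. This gives
$$F_i(x)=x_i-\sum_{j=1}^Nk_{ij}|x_j|^px_j,\qquad p=\tfrac14\text{ or }\tfrac12.$$
The zero $x^*=0$ is simple and $F\in C^{1+p}$. Method (1.5) uses affine interpolation at $N+1$ points. Its guaranteed order solves $\rho^{N+1}=\rho^N+p$. No method guarantees more from the Hölder condition alone.

**Example 3.2.** The system
$$F(x)=\big(e^{x_1}-1,\ \tfrac{e-1}2x_2^2+x_2,\ x_3\big)^t,$$
also considered in [13], is analytic. With $s=3$, method (1.5) uses quadratic interpolation at ten points and has order $1.406$. By Theorem 2.3(c), this is within $0.001$ of what any method can guarantee for analytic systems of three equations.

**Example 3.3.** Table 2 gives the classical efficiency indices of Newton's method and of the two schemes studied in [13], for smooth $F$. The fifth-order scheme takes one Jacobian without the corresponding value. In our model it would be charged one more query, which would lower its entries.

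**Table 2.** Order per evaluation of three classical schemes

| $N$ | Newton, $2^{1/(N+1)}$ | Fifth order, $5^{1/(2N+2)}$ | Scheme (1.2), $6^{1/(2N+3)}$ |
|---|---|---|---|
| 1 | 1.414 | 1.495 | 1.431 |
| 2 | 1.260 | 1.308 | 1.292 |
| 3 | 1.189 | 1.223 | 1.220 |

For $N=3$, the order $1.254$ that (1.5) attains with a $\frac12$-Hölder derivative already exceeds all three entries.

## 4. Conclusions

Equation (1.4) gives the optimal local order per evaluation for every finite dimension and every Hölder class $C^s$ with $s>1$. Function values suffice to attain it. Additional memory, randomization and derivatives at evaluated points do not raise it. A given deterministic method with a given starting point can exceed it only on a shy set of systems.

The results count evaluations of the whole map in exact arithmetic. They do not address the cost or stability of the interpolation in (1.5). They also do not cover the separate evaluation of single components, as in Brent's methods [1], or derivative queries for which the corresponding value is not charged.

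## References

[1] R.P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., **10**(1973), 327-344.

[2] R.P. Brent, S. Winograd, P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., **20**(1973), 327-341.

[3] Yu.A. Brudnyi, M.I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv., **7**(1973), 345-356.

[4] R.A. Castro Marín, *Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.

[5] M.J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[6] A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, *Increasing the convergence order of an iterative method for nonlinear systems*, Appl. Math. Lett., **25**(2012), 2369-2374.

[7] B.R. Hunt, T. Sauer, J.A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., **27**(1992), 217-238.

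[8] J. Jankowska, *Theory of multivariate secant methods*, SIAM J. Numer. Anal., **16**(1979), 547-562.

[9] T. Kato, G. Ponce, *Commutator estimates and the Euler and Navier–Stokes equations*, Comm. Pure Appl. Math., **41**(1988), 891-907.

[10] H.T. Kung, J.F. Traub, *Optimal order of one-point and multipoint iteration*, J. Assoc. Comput. Mach., **21**(1974), 643-651.

[11] E. Novak, K. Ritter, H. Woźniakowski, *Average-case optimality of a hybrid secant-bisection method*, Math. Comp., **64**(1995), 1517-1539.

[12] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[13] D. Sharma, S.K. Parhi, *On the local convergence of higher order methods in Banach spaces*, Fixed Point Theory, **22**(2021), no. 2, 855-870.

[14] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

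[15] A. van der Vaart, H. van Zanten, *Information rates of nonparametric Gaussian process methods*, J. Mach. Learn. Res., **12**(2011), 2095-2119.

[16] P. Wolfe, *The secant method for simultaneous nonlinear equations*, Comm. ACM, **2**(1959), no. 12, 12-13.

[17] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal., **11**(1974), 934-949.
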